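# A sharp asymptotic limit for shrinking the minimal-volume rectangle in the linear Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear Gaussian model with a known noise covariance and an $n\times p$ design of rank $p$. Tardivel, Servien and Concordet control the familywise error rate with the rectangle of minimal volume around the maximum likelihood estimator. We determine how much smaller a confidence rectangle can be when its centre and sides are arbitrary functions of the data and its coverage is at least $1-\alpha$ at every parameter. For fixed $\alpha$ and $p\to\infty$, the largest possible gain in the geometric mean of the sides is the factor $(1+o(1))\sqrt{\log p/\log\log p}$. A larger gain has probability at most $\alpha+o(1)$, whatever the design and the parameter. An explicit rectangle attains this gain, with probability tending to one, for i.i.d. standard Gaussian design and noise, $n=p+\lceil\log^2p\rceil$, and any fixed parameter of norm at most $p/\log^8p$. No sparsity is needed.

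**Keywords:** Simultaneous confidence intervals, Familywise error rate, Minimal volume, Maximum likelihood estimator, Lower bound.

## 1 Introduction

Suppose that we observe

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma),\tag{1}$$

where the $n\times p$ matrix $X$ has rank $p$, the matrix $\Gamma$ is known and invertible, and $\beta\in\mathbb R^p$ is unknown. The maximum likelihood estimator $\hat\beta$ has law $\mathcal N(\beta,\Sigma)$ with $\Sigma=(X^T\Gamma^{-1}X)^{-1}$. Its standard errors are $\sigma_i=\sqrt{\Sigma_{ii}}$. A level $\alpha\in(0,1)$ is fixed throughout.

To control the familywise error rate (FWER), Tardivel et al. [2017] reject $\mathcal H_i:\beta_i=0$ when $|\hat\beta_i|>b_i^*$, where $b^*$ attains

$$V:=\min\Big\{\Big(\prod_{i=1}^pb_i\Big)^{1/p}\ :\ \mathbb P\big(\forall i,\ |\hat\beta_i-\beta_i|\le b_i\big)\ge1-\alpha\Big\}.\tag{2}$$

They prove that no lasso applied after a linear orthogonalisation of the design has an acceptance region of smaller volume. Centred at $\hat\beta$, their region is a confidence rectangle for $\beta$. We ask how much this rectangle can be improved by a completely arbitrary construction.

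A *rectangle* is a set $C=\prod_i[m_i-w_i,m_i+w_i]$, where $m_i\in\mathbb R$ and $w_i\in[0,\infty)$ are measurable functions of $Y$ and possibly of an independent randomisation. It is *honest* if $\mathbb P_\beta(\beta\in C)\ge1-\alpha$ for every $\beta\in\mathbb R^p$, the design being held fixed. Its size is $W:=(\prod_iw_i)^{1/p}$.

Among rectangles with deterministic sides, the classical choices are those of Dunn [1961] and Šidák [1967] and the max-$t$ rectangle. Optimality in such classes is studied by Freyberger and Rai [2018] and by Montiel Olea and Plagborg-Møller [2019].

It has been known since Pratt [1961] that a confidence set of random size can be small at favoured parameters. For Euclidean balls and $\Sigma=Id_p$, the largest gain in radius is of order $p^{1/4}$ [Li, 1989, Baraud, 2004]. For rectangles, the best-known results are negative. Following Low [1997], Genovese and Wasserman [2008] show that, when $\Sigma=Id_p$ and $\alpha<1/2$, the expected longest side is at least of order $\sqrt{\log p}$ at every parameter. This leaves the volume open, since a few long sides hardly change a geometric mean.

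Correlations in the design have recently been exploited without loss of validity. Hoff and Yu [2019] and Sengupta and Janson [2024] shorten the interval for a single coefficient. Sengupta and Janson [2026] increase the power of Holm's procedure under sparsity. These works do not treat the volume of simultaneous intervals, and we know of no earlier sharp limit for this volume over all designs.

Write

$$L:=\log p,\qquad h:=\log\log p.$$

We prove that, for every design, every honest rectangle and every $\beta$,

$$W\ \ge\ (1-o(1))\sqrt{h/L}\;V\quad\text{with probability at least }1-\alpha-o(1),\tag{3}$$

uniformly as $p\to\infty$. We also prove that the constant $1$ in (3) is attained by a nearly square Gaussian design. For that design, the minimal-volume rectangle extends about $\sqrt{2\log p}$ standard errors in a typical coordinate. At a large set of parameters, an honest rectangle needs only about $\sqrt{2\log\log p}$.

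Section 2 deals with rectangles of bounded volume, for which no gain is possible. Section 3 states the general lower bound, and Section 4 builds the rectangle that attains it. Section 5 compares these results with other procedures. The prior behind the lower bound is constructed in Appendix 1, and all proofs are in Appendix 2.

## 2 Bounded-volume case

A standard Bayesian argument shows that a nonlinear centre is of no use by itself.

**Proposition 1** *Let $C$ be an honest rectangle and $v$ a constant such that $\mathbb P_\beta(W\le v)=1$ for every $\beta$. Then $v\ge V$.*

Thus $b^*$ is optimal among all rectangles with deterministic sides, whichever estimator is used as the centre. An improvement needs a volume that varies with the data.

## 3 General case: a lower bound for every design

**Theorem 1** *There is an integer $p_\alpha$, depending only on $\alpha$, such that the following holds for $p\ge p_\alpha$. For every model (1), every honest rectangle and every $\beta\in\mathbb R^p$,*

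$$\mathbb P_\beta\Big(W\ge(1-h^{-1/4})\sqrt{h/L}\;V\Big)\ \ge\ 1-\alpha-\frac{18}{h}.$$

The rectangle may be tailored to the very parameter at which it is evaluated. The term $\alpha$ cannot be removed: for any $\alpha'<\alpha$, an honest rectangle may collapse to a point with probability $\alpha'$.

The comparison is with the value $V$ of the design at hand. In units of standard errors, this value ranges from a constant to about $\sqrt{2L}$, and it has no closed form. The proof does not compute it. Instead, it turns a typical realisation of $(w_1,\dots,w_p)$ into a vector $b$ that satisfies the constraint in (2).

For this purpose, each standardised error $(\hat\beta_i-\beta_i)/\sigma_i$ is split into three parts.

1. The first part comes from a common subspace of dimension slightly below $L^2$. A Gaussian perturbation of $\beta$ shows that the gain on this part is $o(\sqrt{L/h})$.
2. The second part is bounded by a power of $h$, simultaneously for all $i$.
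3. The third parts are weakly correlated. If the $i$-th one has standard deviation $\rho_i$, it costs at most about $\rho_i\sqrt{2L}$ in (2). On the other hand, almost $L$ spikes can be added to the parameter in these directions without being detected. To cover them all, most of the $w_i$ with non-negligible $\rho_i$ must be at least about $\rho_i\sqrt{2\log L}$.

The ratio of the last two quantities is the factor in Theorem 1.

## 4 A rectangle that attains the bound

In this section $\Gamma=Id_n$ and $n=p+d$. We set

$$d:=\lceil L^2\rceil,\qquad s:=\lceil L\rceil,\qquad z(k):=\sqrt{2\log(4k/\alpha)}.$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $o_1,\dots,o_p$. Let $R$ be the number of eigenvalues that are at least $pL^{-10}$, and let $\Pi$ be the orthogonal projector on the span of $o_1,\dots,o_R$. Define

$$a_j:=(d+j)^{-1/2},\qquad q(x):=\sum_{j\le R}a_j\frac{\langle o_j,x\rangle^2}{\lambda_j}.$$

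With $A$ the absolute constant of Proposition 2 below, we call the design *regular* if the following conditions hold.

- **(R1)** $|d\,\Sigma_{ik}-\mathbb 1_{i=k}|\le L^{-1/4}$ for all $i,k$.
- **(R2)** $R\le AL^5$ and, for all $i$, $\Pi_{ii}\le AL^6/p$ and $\operatorname{var}\big((\hat\beta-\Pi\hat\beta)_i\big)\le AL^{-4}$.
- **(R3)** $\sum_{i\in S}(\Pi x)_i^2\le Aq(x)/L$ for every $x\in\mathbb R^p$ and every set $S$ of $s$ indices.

We call $\beta$ *favourable* if $\|\Pi\beta\|^2\le pL^{-10}$. For a regular design, the favourable parameters contain a subspace of codimension at most $AL^5$.

**Proposition 2** *There is an absolute constant $A$ such that a $(p+d)\times p$ matrix with i.i.d. $\mathcal N(0,1)$ entries is regular with probability tending to $1$. For this matrix, any deterministic $\beta=\beta^{(p)}$ with $\|\beta\|\le pL^{-8}$ is favourable with probability tending to $1$.*

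For large $p$, this norm condition allows every coefficient to be as large as $p^{0.49}$ standard errors.

The rectangle $C^\sharp$ is centred at $\hat\beta$, and its sides are obtained as follows.

1. Compute $T:=q(\hat\beta)-\sum_{j\le R}a_j$, which is an unbiased estimator of $q(\beta)$.
2. If the design is not regular, or if $T>h^{2/3}$, set $w_i=\sigma_iz(p)$ for all $i$.
3. Otherwise, set

$$w_i=\min\Big\{\sigma_iz(p),\ \max\Big(\sigma_iz(s),\ |(\Pi\hat\beta)_i|+2h^{2/5}/L\Big)\Big\}.\tag{4}$$

When $q(\beta)$ is small, (R3) implies that $\Pi\beta$ has fewer than $s$ large coordinates. Their positions are unknown but not random, so a Bonferroni correction for $s$ tests protects them. At every other coordinate, the error $\hat\beta_i-\beta_i$ is close to the observed quantity $(\Pi\hat\beta)_i$.

Lengthening an interval so that it contains a favoured value goes back to Pratt [1961]. Spending part of the level on a preliminary test is in the spirit of Berger and Boos [1994] and Zrnic and Fithian [2024].

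**Theorem 2** *Let $\Gamma=Id_n$, $n=p+\lceil L^2\rceil$ and $\bar\sigma:=(\prod_i\sigma_i)^{1/p}$.*

*(i) For $p$ larger than an integer depending only on $\alpha$, the rectangle $C^\sharp$ is honest for every design of rank $p$.*

*(ii) Along any sequence of regular designs with $p\to\infty$, we have $V=(1+o(1))\bar\sigma\sqrt{2L}$. Moreover, the size of $C^\sharp$ satisfies $W\le(1+o(1))V$, uniformly in $Y$.*

*(iii) If in addition $\beta$ is favourable, then $\min_i\mathbb P_\beta\big(w_i=\sigma_iz(s)\big)\to1$ and*

$$\frac{W}{\sqrt{h/L}\;V}\longrightarrow1\quad\text{in }\mathbb P_\beta\text{-probability}.$$

By Proposition 2 and Theorem 2, the factor in Theorem 1 is sharp, including its constant. The randomness of the design is used only to obtain regularity and favourability. Coverage holds conditionally on $X$ and for all $\beta$.

## 5 Comparison with other procedures

### 5.1 Comparison with tests using deterministic thresholds

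Every honest rectangle gives a multiple test, which rejects $\mathcal H_i$ when the $i$-th interval does not contain $0$. This test has FWER at most $\alpha$ at every $\beta$.

**Proposition 3** *In the setting of Theorem 2, take a sequence of regular designs and favourable parameters, and fix $\delta\in(0,1/2)$.*

*(i) The test based on $C^\sharp$ rejects $\mathcal H_i$ with probability tending to $1$, uniformly over the indices with $|\beta_i|\ge(1+\delta)\sigma_i\sqrt{2\log\log p}$.*

*(ii) Let $b$ satisfy the constraint in (2). Outside a set of at most $p^{1-\delta}$ indices determined by $b$ and $X$, we have $\mathbb P_\beta(|\hat\beta_i|>b_i)\to0$, uniformly over the indices with $|\beta_i|\le(1-2\delta)\sigma_i\sqrt{2\log p}$.*

Part (ii) covers the Bonferroni, Šidák, single-step max-$t$ and minimal-volume procedures. Note that Theorem 1 concerns confidence rectangles. It does not bound the power of all tests that control the FWER.

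### 5.2 Comparison with bounds for bands and balls

The bound of Genovese and Wasserman [2008] hides one spike among orthogonal alternatives, and this forces one long side. A bound on the volume must force almost all sides to be long, although the rectangle chooses its short sides after seeing the data. This is why our prior contains many spikes.

Their number is tied to the detection limit behind the results of Li [1989] and Baraud [2004]. In dimension $D$, a perturbation whose squared norm is much larger than $\sqrt D$ can be detected. The extremal designs have an effective dimension of about $L^2$, so about $L$ spikes can be hidden. This explains why $\log p$ is replaced by $\log L$.

## 6 Conclusions

When $\Gamma$ is known, the rectangle of Tardivel et al. [2017] has the smallest worst-case volume among honest rectangles. At a given parameter, it can be improved by at most $(1+o(1))\sqrt{\log p/\log\log p}$ per coordinate, outside an event of probability $\alpha+o(1)$. A Gaussian design with $\lceil\log^2p\rceil$ residual degrees of freedom attains this factor, and only the sides need to be changed.

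The statements are asymptotic, and their error terms decrease very slowly. We make no claim about the performance of $C^\sharp$ at moderate $p$, or about checking (R3) efficiently. The exact best gain for a prescribed design is not determined here.

## 7 Appendix 1: construction of the least favourable prior

From now on, $p$ is larger than an integer depending only on $\alpha$.

Set $\theta=\Sigma^{-1/2}\beta$, $y=\Sigma^{-1/2}\hat\beta$ and $u_i=\Sigma^{1/2}e_i/\sigma_i$, where $(e_i)$ is the canonical basis. Then

$$y=\theta+Z,\qquad Z\sim\mathcal N(0,Id_p),\qquad\|u_i\|=1,\qquad\beta_i/\sigma_i=\langle u_i,\theta\rangle.$$

The residual $Y-X\hat\beta$ is independent of $y$, and its law does not depend on $\beta$. We therefore include it in the randomisation.

Dividing $m_i$, $w_i$ and $b_i$ by $\sigma_i$ does not change $W/V$. We use these units in this appendix and in the proofs of Proposition 1, Lemmas 1–5 and Theorem 1. The rectangle *covers* $\theta$ when $|\langle u_i,\theta\rangle-m_i|\le w_i$ for all $i$.

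Let $\vartheta$ be a random vector independent of $Z$, and let $\mathcal W\subset[0,\infty)^p$ be a Borel set. We say that $\vartheta$ *excludes $\mathcal W$ with error $\eta$* if the following two conditions hold.

- **(E1)** The total variation distance between the laws of $\vartheta+Z$ and $Z$ is at most $\eta$.
- **(E2)** For every measurable map $y\mapsto(m(y),w(y))$, honest or not, the associated rectangle satisfies
$$\mathbb P\big(C(\vartheta+Z)\text{ covers }\vartheta,\ \ w(\vartheta+Z)\in\mathcal W\big)\le\eta.$$

Such priors can be added together, so that the level $\alpha$ is paid only once.

**Lemma 1** *Suppose that $\vartheta_k$ excludes $\mathcal W_k$ with error $\eta$ for $k=1,2,3$. Then every honest rectangle satisfies $\mathbb P_\theta(w\in\mathcal W_1\cup\mathcal W_2\cup\mathcal W_3)\le\alpha+6\eta$ for every $\theta$.*

The next lemma gives the splitting announced in Section 3. Its proof is an energy argument of the kind used by Frieze and Kannan [1999]. We write $P_F$ for the orthogonal projector on a subspace $F$, and we set $D:=L^2h^{-16}$.

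**Lemma 2** *There are a subspace $F$ of dimension at most $D$ and decompositions $u_i=P_Fu_i+u_i'+r_i$ such that, with $\rho_i:=\|r_i\|$:*

*(a) $\langle u_i,r_i\rangle=\rho_i^2\le1$ for all $i$;*

*(b) $\frac1p\sum_i\langle r_i,x\rangle^2\le1/D$ for every unit vector $x$;*

*(c) $\frac1p\#\{i:|\langle r_i,x\rangle|>h^{-6}\}\le L^{-5}$ for every unit vector $x$;*

*(d) $\mathbb P(\max_i|\langle u_i',Z\rangle|>h^7)\le\alpha/3$.*

We now define the three priors. Below, $Z'$ is a copy of $Z$, the $I_j$ are uniform on $[\![1,p]\!]$, the $g_j$ are standard normal and the $\tau_j$ are uniform signs. All these variables are independent of each other and of $Z$.

The first prior deals with the subspace $F$.

**Lemma 3** *Let $\kappa=h^7/L$. The vector $\vartheta_1=\sqrt\kappa\,P_FZ'$ excludes, with error $1/h$, the set*

$$\mathcal W_1:=\Big\{w:\ \mathbb P\big(\forall i,\ |\langle P_Fu_i,Z\rangle|\le w_i\sqrt L/h\big)<1-1/h\Big\}.$$

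The second prior prevents a few very short sides from making the volume small.

**Lemma 4** *The vector $\vartheta_2=h^{-1}\sum_{j\ge1}j^{-2/3}g_ju_{I_j}$ excludes, with error $3/h$, the set*

$$\mathcal W_2:=\Big\{w:\ \frac1p\sum_iw_i^{-3/2}>h^{9/2}\Big\},\qquad\text{where }0^{-3/2}=+\infty.$$

The third prior determines the sharp constant. Set $v_i=r_i/\rho_i$ if $\rho_i\ge h^{-4}$, and $v_i=0$ otherwise.

**Lemma 5** *Let $c=\sqrt{2h}-h^{1/4}$ and $k=\lfloor Lh^{-20}\rfloor$. The vector $\vartheta_3=c\sum_{j=1}^k\tau_jv_{I_j}$ excludes, with error $1/h$, the set*

$$\mathcal W_3:=\Big\{w:\ \#\{i:\ \rho_i\ge h^{-4},\ w_i<(c-1)\rho_i\}>ph^{-12}\Big\}.$$

## 8 Appendix 2: Proofs

We write $\Phi$ for the standard normal distribution function. We use the bound $\mathbb P(|g|>t)\le e^{-t^2/2}$ for a standard normal $g$, together with the following known results.

**Lemma A (Anderson, 1955)** *If $\xi$ is a centred Gaussian vector and $K$ is a closed symmetric convex set, then $\mathbb P(\xi+x\in K)\le\mathbb P(\xi\in K)$ for every $x$.*

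**Lemma B (Gaussian isoperimetry and concentration; see Ledoux, 2001)** *Let $\mathbb B$ be the Euclidean unit ball and $t\ge0$. Every closed set $K$ satisfies $\mathbb P(Z\in K+t\mathbb B)\ge\Phi\big(\Phi^{-1}(\mathbb P(Z\in K))+t\big)$. Every $1$-Lipschitz function $f$ satisfies $\mathbb P(f(Z)\ge\mathbb Ef(Z)+t)\le e^{-t^2/2}$.*

**Proof (Proposition 1)** Draw $\theta$ from $\mathcal N(0,\kappa Id_p)$. Its posterior law is Gaussian with covariance $\kappa'Id_p$, where $\kappa'=\kappa/(1+\kappa)$. By Lemma A, a rectangle with half-widths $w$ has posterior probability at most

$$\mathbb P\big(\forall i,\ |\langle u_i,Z\rangle|\le w_i/\sqrt{\kappa'}\big).$$

If $v<\sqrt{\kappa'}\,V$, then (2) shows that this bound is almost surely smaller than $1-\alpha$. This contradicts honesty. Letting $\kappa\to\infty$ gives $v\ge V$. □

**Proof (Lemma 1)** Take the $\vartheta_k$ independent and put $\Theta=\theta+\vartheta_1+\vartheta_2+\vartheta_3$. Fix $k$, and condition on the randomisation and on $\theta'=\Theta-\vartheta_k$. Apply (E2) to the map

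$$y\mapsto\big(m_i(y+\theta')-\langle u_i,\theta'\rangle,\ w_i(y+\theta')\big)_{1\le i\le p}.$$

This gives $\mathbb P(C(\Theta+Z)\text{ covers }\Theta,\ w(\Theta+Z)\in\mathcal W_k)\le\eta$. By honesty, $\Theta$ is covered with probability at least $1-\alpha$. Hence $w(\Theta+Z)$ belongs to $\bigcup_k\mathcal W_k$ with probability at most $\alpha+3\eta$.

Adding an independent vector cannot increase a total variation distance. Removing the $\vartheta_k$ one at a time and using (E1), we find that the laws of $\Theta+Z$ and $\theta+Z$ are at distance at most $3\eta$. □

**Proof (Lemma 2)** We maintain subspaces $F\subset E_i$, all initially equal to $\{0\}$, and set $r_i=u_i-P_{E_i}u_i$. Adding a unit vector $x$ to $E_i$ decreases $\|r_i\|^2$ by at least $\langle r_i,x\rangle^2$. As long as (b) or (c) fails, we perform one of the following steps.

- If $x$ violates (b), add it to $F$ and to every $E_i$.
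- If $x$ violates (c), add it only to those $E_i$ for which $|\langle r_i,x\rangle|>h^{-6}$.

The energy $\frac1p\sum_i\|r_i\|^2$ starts at $1$. A step of the first kind decreases it by more than $1/D$, so $\dim F\le D$. A step of the second kind decreases it by more than $L^{-5}h^{-12}$, so there are at most $L^5h^{12}$ such steps. The process therefore stops, and (a), (b) and (c) then hold.

Each index takes part in at most $h^{12}$ steps of the second kind. Thus $E_i\cap F^\perp$ has dimension at most $h^{12}$, and the number of distinct spaces $E_i$ is at most

$$(L^5h^{12}+1)^{h^{12}}\le e^{6h^{13}}.$$

The vector $u_i'=P_{E_i}u_i-P_Fu_i$ lies in $E_i\cap F^\perp$ and has norm at most $1$. Hence $|\langle u_i',Z\rangle|\le\|P_{E_i\cap F^\perp}Z\|$, and the right side has mean at most $h^6$. By Lemma B and a union bound, the probability in (d) is at most $\exp(6h^{13}-(h^7-h^6)^2/2)$, which tends to $0$. □

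**Proof (Lemma 3)** The Kullback–Leibler divergence of the law of $\vartheta_1+Z$ from that of $Z$ is

$$\frac{\dim F}2\big(\kappa-\log(1+\kappa)\big)\le\frac{D\kappa^2}4=\frac1{4h^2}.$$

Pinsker's inequality gives (E1).

The posterior law of $\vartheta_1$ is Gaussian with covariance $\kappa'P_F$, where $\kappa'=\kappa/(1+\kappa)\ge\kappa/2$. By Lemma A, a rectangle with half-widths $w$ has posterior probability at most $\mathbb P(Z\in K_w)$, where

$$K_w:=\{x:\ \forall i,\ |\langle P_Fu_i,x\rangle|\le w_i/\sqrt{\kappa'}\}.$$

It is therefore enough to show that $\mathbb P(Z\in K_w)>1/h$ implies $w\notin\mathcal W_1$.

The set $K_w$ is an intersection of symmetric slabs. Each of them has Gaussian measure larger than $1/h$, and so has half-width at least $1/h$. Thus $K_w\supset h^{-1}\mathbb B$, and by convexity $h^2K_w\supset K_w+(h/2)\mathbb B$. Lemma B gives

$$\mathbb P(Z\in h^2K_w)\ge\Phi\big(\Phi^{-1}(1/h)+h/2\big)\ge1-1/h.$$

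Since $h^2/\sqrt{\kappa'}\le\sqrt{2L}\,h^{-3/2}\le\sqrt L/h$, it follows that $w\notin\mathcal W_1$. □

**Proof (Lemma 4)** The series converges in $L^2$ and almost surely, with $\mathbb E\|\vartheta_2\|^2=h^{-2}\sum_jj^{-4/3}\le4h^{-2}$. The total variation distance between $\mathcal N(x,Id_p)$ and $\mathcal N(0,Id_p)$ is at most $\|x\|/2$. Hence the laws of the pairs $(\vartheta_2,\vartheta_2+Z)$ and $(\vartheta_2,Z)$ are at distance at most $1/h$. This proves (E1). It also reduces (E2) to showing that a deterministic rectangle with $w\in\mathcal W_2$ covers $\vartheta_2$ with probability at most $2/h$.

Call $j$ a *hit* if $w_{I_j}\le h^{-2}j^{-2/3}$. These events are independent, and their probabilities sum to

$$\frac1p\sum_i\big\lfloor h^{-3}w_i^{-3/2}\big\rfloor\ge h^{3/2}-1.$$

The probability that there is no hit is thus at most $e^{1-h^{3/2}}\le1/h$.

Now condition on $I_1,I_2,\dots$ and suppose that $j$ is a hit. The variable $\langle u_{I_j},\vartheta_2\rangle$ is then Gaussian, with standard deviation at least $h^{-1}j^{-2/3}$. It falls in a given interval of half-width $w_{I_j}$ with probability at most $1/h$. □

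**Proof (Lemma 5)** For $\omega=(i,\tau)\in[\![1,p]\!]\times\{-1,1\}$, put $\xi(\omega)=c\tau v_i$. Write $\omega_j=(I_j,\tau_j)$, $\xi_j=\xi(\omega_j)$ and $\vartheta=\vartheta_3=\sum_{j\le k}\xi_j$. By Lemma 2, every $x$ with $\|x\|\le1$ satisfies

$$\mathbb E\langle v_{I_1},x\rangle^2\le h^{24}L^{-2},\qquad\mathbb P\big(|\langle v_{I_1},x\rangle|>h^{-2}\big)\le L^{-5}.\tag{5}$$

*Step 1: proof of (E1).* We use a truncated second moment, as in sparse signal detection [Ingster, 1997]. Let

$$\psi(x):=\mathbb Ee^{\langle\xi_1,x\rangle}=\mathbb E\cosh\big(c\langle v_{I_1},x\rangle\big)\ge1.$$

We have $c^2\le2h\le h^2$, and $\cosh t\le1+t^2$ for $|t|\le1$. For $\|x\|\le c$, (5) therefore gives

$$\psi(x)\le1+c^4h^{24}L^{-2}+e^{c^2}L^{-5}\le1+\mu,\qquad\text{where }\mu:=5h^{26}L^{-2}.$$

By Fubini's theorem, $\mathbb E\psi(\vartheta)=\mathbb E[\psi(\xi_1)^k]\le(1+\mu)^k\le1+2k\mu$. Set $\mathcal G:=\{x:\psi(x)\le1+1/(kh^2)\}$. Markov's inequality applied to $\psi(\vartheta)-1$ yields

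$$\mathbb P(\vartheta\notin\mathcal G)\le2k^2\mu h^2\le10h^{-12}.$$

The density of $\vartheta+Z$ with respect to the law of $Z$ is $f(y)=\mathbb Ee^{\langle\vartheta,y\rangle-\|\vartheta\|^2/2}$. Let $f_{\mathcal G}\le f$ be the same expectation restricted to $\{\vartheta\in\mathcal G\}$, so that $\mathbb Ef_{\mathcal G}(Z)=\mathbb P(\vartheta\in\mathcal G)$. With $\vartheta'$ an independent copy of $\vartheta$,

$$\mathbb Ef_{\mathcal G}(Z)^2=\mathbb E\big[\mathbb 1_{\mathcal G}(\vartheta)\mathbb 1_{\mathcal G}(\vartheta')e^{\langle\vartheta,\vartheta'\rangle}\big]\le\mathbb E\big[\mathbb 1_{\mathcal G}(\vartheta')\psi(\vartheta')^k\big]\le e^{1/h^2}.$$

Consequently,

$$\mathbb E|f(Z)-1|\le\big(e^{1/h^2}-1+20h^{-12}\big)^{1/2}+10h^{-12}\le2/h,$$

which proves (E1).

*Step 2: coverage forbids certain spikes.* Fix a measurable map $(m,w)$ and define

$$B(y):=\big\{(i,\tau):\ \rho_i\ge h^{-4},\ |c\tau\rho_i-m_i(y)|>w_i(y)+h^{-4}\big\}.$$

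Suppose that $\rho_i\ge h^{-4}$ and $w_i<(c-1)\rho_i$. Then one of the two signs satisfies $|c\tau\rho_i-m_i|\ge c\rho_i>w_i+h^{-4}$. Hence

$$w(y)\in\mathcal W_3\ \Longrightarrow\ \#B(y)>ph^{-12}.\tag{6}$$

Let $\Delta_j=\langle u_{I_j},\vartheta-\xi_j\rangle$. Independence of the signs and (5) give $\mathbb E\Delta_j^2\le kc^2h^{24}L^{-2}$. Therefore

$$\mathbb P\Big(\max_{j\le k}|\Delta_j|>h^{-4}\Big)\le k^2c^2h^{32}L^{-2}\le2h^{-7}.\tag{7}$$

When $\rho_{I_j}\ge h^{-4}$, Lemma 2(a) gives $\langle u_{I_j},\vartheta\rangle=c\tau_j\rho_{I_j}+\Delta_j$. Outside the event in (7), coverage of $\vartheta$ thus implies the event

$$\mathcal E:=\{\forall j\le k,\ \omega_j\notin B(\vartheta+Z)\}.$$

*Step 3: adding one spike.* Let $y^+=\vartheta+\xi_{k+1}+Z$. For $j\le k+1$, consider the event that $j$ is the only index in $[\![1,k+1]\!]$ with $\omega_j\in B(y^+)$. These $k+1$ events are disjoint, and they have the same probability by exchangeability.

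We compute the probability of the last one. Condition on $\omega_1,\dots,\omega_{k+1}$ and use the identity $\mathbb E\varphi(\xi+Z)=\mathbb E[\varphi(Z)e^{\langle\xi,Z\rangle-\|\xi\|^2/2}]$. Since $\|\xi(\omega)\|=c$ whenever $\omega\in B(y)$, we obtain

$$\frac1{k+1}\ \ge\ \mathbb E\Big[\mathbb 1_{\mathcal E}\,\frac1{2p}\sum_{\omega\in B(\vartheta+Z)}e^{\langle\xi(\omega),Z\rangle-c^2/2}\Big].\tag{8}$$

Set $t=h^{1/4}/2$. The number of pairs $\omega$ with $\langle\xi(\omega),Z\rangle<-ct$ has mean at most $pe^{-t^2/2}$. It exceeds $ph^{-12}/2$ with probability at most $2h^{12}e^{-\sqrt h/8}$.

When it does not, and when $w(\vartheta+Z)\in\mathcal W_3$, (6) shows that the normalised sum in (8) is at least $\frac14h^{-12}e^{-ct-c^2/2}$. Moreover,

$$ct+c^2/2\le(c+t)^2/2\le h-h^{3/4}/2\qquad\text{and}\qquad k+1\ge e^hh^{-20}.$$

Hence

$$\mathbb P\big(\mathcal E,\ w(\vartheta+Z)\in\mathcal W_3\big)\le2h^{12}e^{-\sqrt h/8}+4h^{32}e^{-h^{3/4}/2}.$$

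The sum of this bound and the bound in (7) is at most $1/h$ for large $p$. This proves (E2). □

**Proof (Theorem 1)** By Lemmas 1, 3, 4 and 5, the vector $w$ lies outside $\mathcal W_1\cup\mathcal W_2\cup\mathcal W_3$ with probability at least $1-\alpha-18/h$. Fix a deterministic $w$ outside this union. Its coordinates are positive, because $w\notin\mathcal W_2$. Define

$$b_i:=\frac{\sqrt L}h\,w_i+h^7+\rho_i\sqrt{2\log(3p/\alpha)}.$$

The three terms bound $|\langle P_Fu_i,Z\rangle|$, $|\langle u_i',Z\rangle|$ and $|\langle r_i,Z\rangle|$, simultaneously in $i$, except on events of probability at most $1/h$, $\alpha/3$ and $\alpha/3$. This follows respectively from $w\notin\mathcal W_1$, Lemma 2(d) and a union bound. Thus $b$ satisfies the constraint in (2). The inequality of arithmetic and geometric means gives

$$\frac VW\le\frac1p\sum_i\frac{b_i}{w_i}=\frac{\sqrt L}h+\frac{h^7}p\sum_i\frac1{w_i}+\sqrt{2\log(3p/\alpha)}\;\frac1p\sum_i\frac{\rho_i}{w_i}.\tag{9}$$

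Since $w\notin\mathcal W_2$, Hölder's inequality shows that every set $J$ of indices satisfies

$$\frac1p\sum_{i\in J}\frac1{w_i}\le\Big(\frac{\#J}p\Big)^{1/3}h^3.$$

In particular, the second term in (9) is at most $h^{10}$. We split the last average in (9) into three groups.

- The indices with $\rho_i<h^{-4}$ contribute at most $h^{-4}h^3=1/h$.
- The indices with $\rho_i\ge h^{-4}$ and $w_i<(c-1)\rho_i$ number at most $ph^{-12}$, because $w\notin\mathcal W_3$. As $\rho_i\le1$, they contribute at most $1/h$.
- The remaining indices contribute at most $1/(c-1)$.

It follows that

$$\frac VW\le\frac{\sqrt L}h+h^{10}+\sqrt{2\log(3p/\alpha)}\Big(\frac1{c-1}+\frac2h\Big)=\sqrt{\frac Lh}\Big(1+\frac{1+o(1)}{\sqrt2\,h^{1/4}}\Big).$$

For large $p$ the right side is at most $(1+h^{-1/4})\sqrt{L/h}$, and the theorem follows. □

We now return to the original units. The proof of Proposition 2 uses three known estimates. Part (a) below is Theorem II.13 of Davidson and Szarek [2001]. Parts (b) and (c) are contained in Propositions 10.4 and 10.1 of Halko et al. [2011], and (b) goes back to Chen and Dongarra [2005].

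**Lemma C** *Let $G$ be a $k\times N$ matrix with i.i.d. $\mathcal N(0,1)$ entries, where $k\le N$, and let $s_{\min}(G)$ be its smallest singular value.*

*(a) $\mathbb P\big(s_{\min}(G)\le\sqrt N-\sqrt k-t\big)\le e^{-t^2/2}$ for all $t\ge0$.*

*(b) If $2\le k\le N-4$, then $\mathbb P\big(s_{\min}(G)\le(N-k+1)/(2e\sqrt N)\big)\le2^{-(N-k+1)}$.*

*(c) $\mathbb E\|GM\|\le\|M\|_F+\sqrt k\,\|M\|$ for every deterministic matrix $M$ with $N$ rows. Here $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.*

**Proof (Proposition 2)** *Condition (R1).* For a fixed unit vector $x$, the variable $1/(x^T\Sigma x)$ has a $\chi^2_{d+1}$ law. Its relative deviation from its mean exceeds $L^{-1/3}$ with probability at most $2e^{-L^{4/3}/8}$. Apply this to the $p^2$ vectors $e_i$ and $(e_i\pm e_k)/\sqrt2$, $i<k$. By polarisation, $\max_{i,k}|d\,\Sigma_{ik}-\mathbb 1_{i=k}|=O(L^{-1/3})$ with probability tending to $1$.

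*The eigenvalues.* Let $j\le p-1$. By Cauchy interlacing, $1/\lambda_j$ is at least the squared smallest singular value of the matrix formed by the first $p-j+1$ columns of $X$. Lemma C(b) then gives $\lambda_j\le4e^2n/(d+j)^2$, except with probability $2^{-(d+j)}$. Since also $\lambda_p\le\lambda_{p-1}$, we have with probability at least $1-2^{-d}$

$$\forall j\le p,\qquad\lambda_j\le\frac{31\,p}{(d+j)^2}.\tag{10}$$

We condition on eigenvalues satisfying (10). Then $R\le6L^5$ and

$$\sum_{j>R}\lambda_j\le p\sum_{j\ge1}\min(L^{-10},31j^{-2})\le33\,pL^{-5}.$$

Give the eigenvectors independent random signs, which changes neither $\Pi$ nor $q$. By rotational invariance, $O=(o_1|\dots|o_p)$ is Haar distributed and independent of the eigenvalues.

*Condition (R2).* The spherical cap bound $\mathbb P(O_{ij}^2>t/p)\le2e^{-t/2}$ shows that $\max_{i,j}O_{ij}^2\le6L/p$ with probability at least $1-2/p$. On this event,

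$$\Pi_{ii}\le36L^6/p\qquad\text{and}\qquad\operatorname{var}\big((\hat\beta-\Pi\hat\beta)_i\big)=\sum_{j>R}\lambda_jO_{ij}^2\le198L^{-4}.$$

*Condition (R3).* Let $M$ be the $p\times p$ diagonal matrix with entries $\sqrt{\lambda_j/a_j}\,\mathbb 1_{j\le R}$. By (10),

$$\|M\|^2\le31\,pL^{-3}\qquad\text{and}\qquad\|M\|_F^2\le62\,p/L.$$

For every $x$ we have $\Pi x=OM\tilde x$, where $\tilde x_j=\sqrt{a_j/\lambda_j}\,\langle o_j,x\rangle\mathbb 1_{j\le R}$, and $\|\tilde x\|^2=q(x)$. Let $O_S$ be the matrix of the rows of $O$ indexed by $S$. It suffices to show that $\|O_SM\|^2=O(1/L)$ for all $S$ of size $s$.

For fixed $S$, the matrix $O_S$ has the law of $(GG^T)^{-1/2}G$, where $G$ is an $s\times p$ standard Gaussian matrix. By Lemma C(a), $s_{\min}(G)\ge\sqrt p/2$ except with probability $e^{-p/32}$. The map $G\mapsto\|GM\|$ is $\|M\|$-Lipschitz. Lemmas B and C(c) therefore give, except with probability $p^{-2s}$,

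$$\|GM\|\le\|M\|_F+\big(\sqrt s+2\sqrt{sL}\big)\|M\|=O\big(\sqrt{p/L}\big),$$

with an absolute implied constant. A union bound over at most $p^s$ sets proves (R3).

*Favourable parameters.* Given eigenvalues satisfying (10), the mean of $\|\Pi\beta\|^2$ is $R\|\beta\|^2/p\le6pL^{-11}$. By Markov's inequality, $\beta$ fails to be favourable with probability at most $6/L$. □

**Proof (Theorem 2)** The variables $\langle o_j,\hat\beta\rangle/\sqrt{\lambda_j}$ are independent and Gaussian with unit variance. Also $a_j\le1$ and $\sum_{j\le R}a_j^2\le\log(1+R/d)$. For a regular design, it follows that

$$\mathbb ET=q(\beta),\qquad\operatorname{var}(T)\le2\log(1+R/d)+4q(\beta)\le8h+4q(\beta).\tag{11}$$

*(i)* The event $\{\forall i,\ |\hat\beta_i-\beta_i|\le\sigma_iz(p)\}$ fails with probability at most $\alpha/4$. This settles the case of a design that is not regular. Suppose now that the design is regular.

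If $q(\beta)>2h^{2/3}$, then (11) and Chebyshev's inequality give

$$\mathbb P_\beta(T\le h^{2/3})\le\frac{4(8h+4q(\beta))}{q(\beta)^2}\le8h^{-1/3}+8h^{-2/3}\le\frac\alpha4.$$

The coverage is then at least $1-\alpha/2$.

If $q(\beta)\le2h^{2/3}$, consider the deterministic set $S=\{i:|(\Pi\beta)_i|>h^{2/5}/L\}$. If it had at least $s$ elements, (R3) would give $h^{4/5}\le2Ah^{2/3}$, which is false for large $p$. Hence, except with probability $\alpha/4$,

$$\forall i\in S,\qquad|\hat\beta_i-\beta_i|\le\sigma_iz(s).$$

By (R2), all coordinates of $(Id_p-\Pi)(\hat\beta-\beta)$ are at most $1/L$ in absolute value, except with probability $pe^{-L^2/(2A)}\le\alpha/4$. In that case,

$$\forall i\notin S,\qquad|\hat\beta_i-\beta_i|\le|(\Pi\hat\beta)_i|+|(\Pi\beta)_i|+\frac1L\le|(\Pi\hat\beta)_i|+\frac{2h^{2/5}}L.$$

On the intersection of these three events, $C^\sharp$ contains $\beta$ whatever the value of $T$. The coverage is thus at least $1-3\alpha/4$.

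*(ii)* Both $V$ and $W$ are at most $\bar\sigma z(p)=(1+o(1))\bar\sigma\sqrt{2L}$. It remains to bound $V$ from below.

Fix $\delta\in(0,1)$. Let $b$ satisfy the constraint in (2), and put $J=\{i:b_i\le(1-\delta)\sigma_i\sqrt{2L}\}$. By (R1), the correlations between distinct coordinates of $\hat\beta$ are at most $\bar\rho:=2L^{-1/4}$. Slepian's inequality [Slepian, 1962] states that increasing the correlations of standard normal variables makes their maximum stochastically smaller. With independent standard normal variables $g_0,g_1,\dots$, it gives

$$1-\alpha\le\mathbb P\Big(\sqrt{\bar\rho}\,g_0+\sqrt{1-\bar\rho}\,\max_{i\in J}g_i\le(1-\delta)\sqrt{2L}\Big).$$

The maximum of $\lceil p^{1-\delta}\rceil$ independent standard normal variables is equivalent in probability to $\sqrt{2(1-\delta)L}$, and $\sqrt{1-\delta}>1-\delta$. Therefore, for large $p$ and for all such $b$,

$$\#J<p^{1-\delta}.\tag{12}$$

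Every $b_i$ is at least $\sigma_i\Phi^{-1}(1-\alpha/2)$. Together with (12), this gives $V\ge(1-\delta-o(1))\bar\sigma\sqrt{2L}$. Since $\delta$ is arbitrary, (ii) follows.

*(iii)* A favourable parameter satisfies $q(\beta)\le1$. By (R2), it also satisfies

$$|(\Pi\beta)_i|\le\sqrt{\Pi_{ii}}\,\|\Pi\beta\|\le\sqrt A\,L^{-2}\quad\text{for all }i.$$

By (11), the event $\{T\le h^{2/3}\}$ has probability tending to $1$.

Let $N_i=(\Pi(\hat\beta-\beta))_i/\sigma_i$. This is a centred Gaussian variable with variance at most $1$, because $\Pi$ is a spectral projector of $\Sigma$. By (R1), $L\sigma_i\to1$ uniformly in $i$. On $\{T\le h^{2/3}\}$, (4) therefore gives

$$z(s)\le w_i/\sigma_i\le\max\big(z(s),\ |N_i|+3h^{2/5}\big).$$

Since $z(s)=(1+o(1))\sqrt{2h}$ and $h^{2/5}=o(\sqrt h)$, the first assertion follows. On the same event,

$$z(s)\le\frac W{\bar\sigma}\le z(s)+3h^{2/5}+\frac1p\sum_i|N_i|,$$

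and the last term has mean at most $1$. Hence $W/(\bar\sigma\sqrt{2h})\to1$ in probability. Part (ii) completes the proof. □

**Proof (Proposition 3)** Each $(\hat\beta_i-\beta_i)/\sigma_i$ is standard normal. By Theorem 2(iii), $w_i/\sigma_i=z(s)=(1+o(1))\sqrt{2h}$ with probability tending to $1$, uniformly in $i$. This proves (i).

For (ii), take the set $J$ of (12). If $i\notin J$ and $|\beta_i|\le(1-2\delta)\sigma_i\sqrt{2L}$, then rejection requires $|\hat\beta_i-\beta_i|>\delta\sigma_i\sqrt{2L}$. This has probability at most $p^{-\delta^2}$. □
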